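# Nonlinear Canonical Analysis of GARCH Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the long lag behaviour of the nonlinear autocorrelogram of a GARCH(p,q) process. Let $2\kappa$ be the tail index of the returns, and let $m(u)$ be the growth rate of the moment of order $u$ of the response of the conditional variance to a shock. At lag $h$, the canonical correlations of all orders stay above a multiple of $m(\kappa/2)^h$. The largest one decays at the rate $m(\kappa/2)$, unless the squared returns have autocorrelations which exist and decay more slowly. The maximal correlation between the whole past and the whole future has the same rate. Hence the process is $\rho$-mixing, even when its variance is infinite. For the gaussian ARCH(1) model, the first lagged canonical variate tends to a parabola when the coefficient is below a threshold close to $0.373$. Above this threshold, which lies well inside the region of finite fourth moment, the square is no longer the most persistent transformation.

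Keywords : Nonlinear Canonical Analysis, GARCH, Maximal Correlation, $\rho$-Mixing, Tail Index.

Classification JEL : C14, C22, C58.

**Résumé**

Nous calculons le taux de décroissance de l'autocorrélogramme non linéaire d'un processus GARCH(p,q), et montrons que ce processus est $\rho$-mélangeant au même taux. Selon les paramètres, la dépendance à long terme est portée par les carrés des rendements ou par leurs valeurs extrêmes.

Mots clés : Analyse Canonique non Linéaire, GARCH, Corrélation Maximale, $\rho$-Mélange, Indice de Queue.

## 1 Introduction

The nonlinear autocorrelogram of a stationary series gives, at each lag, the canonical correlations between transformations of the current and lagged values (see [12, Gouriéroux-Jasiak (2002)]). On high frequency returns, [9, Darolles-Florens-Gouriéroux (1998)] obtain a first canonical variate which resembles a parabola, and they attribute this shape to ARCH effects. Their theoretical benchmarks, however, are gaussian processes and diffusions. We ask what the canonical analysis of an ARCH process actually is. Is the square its most persistent transformation, and if not, how persistent can a transformation be?

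GARCH processes ([4, Bollerslev (1986)]) are known to be geometrically $\beta$-mixing (see [6, Boussama (1998)], [8, Carrasco-Chen (2002)], [10, Francq-Zakoïan (2006)], and [11, Fryzlewicz-Subba Rao (2011)] for explicit upper bounds). This does not control the correlations of all square integrable transformations, which may even violate the central limit theorem for a geometrically ergodic chain ([13, Häggström (2005)]). Such a control is called $\rho$-mixing. It follows from geometric ergodicity under reversibility ([19, Roberts-Rosenthal (1997)]), a property of the special Student ARCH(1) model of [18, Pitt-Walker (2005)]. We know of no earlier proof that GARCH processes are $\rho$-mixing in general.

The closest spectral results concern the heavy tailed Pearson diffusions, among them the volatility diffusion of [17, Nelson (1990)]. They have finitely many polynomial eigenfunctions, followed by a continuous spectrum ([21, Wong (1964)], [1, Avram-Leonenko-Šuvak (2013)]). These results rest on reversibility and on an explicit stationary density, and neither is available here. It is also known that tail dependence excludes a square integrable copula density ([3, Beare (2010)]).

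In section 2, we obtain the exact decay rate of the maximal correlation of a GARCH(p,q) process, with bounds that match up to constants outside some boundary cases. We also describe the canonical variates at long lags. Section 3 treats the usual special cases and gives a central limit theorem. The longer proofs are in the appendices.

## 2 Nonlinear Canonical Analysis

### 2.1 The framework

For $q\ge1$ and $p\ge0$, we consider the model:
$$
X_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=\omega+\sum_{i=1}^q\alpha_iX_{t-i}^2+\sum_{j=1}^p\beta_j\sigma_{t-j}^2. \tag{2.1}
$$
The letters $c,C$ denote positive constants, independent of the lag, which may change from line to line. We write $x\asymp y$ when $cy\le x\le Cy$.

**Assumption A.1 :** *The coefficients $\omega,\alpha_1,\dots,\alpha_q,\beta_1,\dots,\beta_p$ are positive, and $(X_t)$ is a strictly stationary solution in which $\sigma_t$ is a function of $\varepsilon_{t-1},\varepsilon_{t-2},\dots$*

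**Assumption A.2 :** *The $\varepsilon_t$ are i.i.d., with $E\varepsilon_t^2=1$ and a continuous positive density on $\mathbf R$.*

**Assumption A.3 :** *For some $\kappa>0$, $P(\sigma_t^2>u)\asymp u^{-\kappa}$ on $u\ge1$.*

The last assumption is usually automatic. Under A.1-A.2, if the set $\{u>0:E|\varepsilon_t|^u<\infty\}$ is open, then $u^\kappa P(\sigma_t^2>u)$ has a positive finite limit for some $\kappa>0$ ([16, Kesten (1973)], [2, Basrak-Davis-Mikosch (2002), section 3]). This covers gaussian and Student innovations. Throughout, we put:
$$
s=\kappa/2,\qquad n=\text{the largest integer strictly smaller than } s.
$$

Let $L_0^2$ be the space of zero-mean square integrable functions of one return. Define $T_h$ on $L^2_0$ by $T_h\varphi(X_0)=E[\varphi(X_h)\mid X_0]$. The canonical correlations at lag $h\ge1$ are:
$$
\lambda_{i,h}=\sup_{\dim I=i}\ \min_{\varphi\in I,\ \|\varphi\|=1}\|T_h\varphi\|=\inf_{\operatorname{rank}F<i}\|T_h-F\|,\qquad i\ge1. \tag{2.2}
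$$
This definition does not require compactness, and it agrees with that of [9] when $T_h$ is compact. If $\lambda_{i,h}>\lambda_{i+1,h}$, the min-max principle provides orthonormal current variates $\varphi_{j,h}$ and orthonormal lagged variates $\psi_{j,h}$, $j\le i$, such that:
$$
T_h\varphi_{j,h}=\lambda_{j,h}\psi_{j,h},\qquad T_h^*\psi_{j,h}=\lambda_{j,h}\varphi_{j,h}.
$$

We define $\rho_{i,h}$ in the same way, with $X_0$ replaced by $(X_t,\ t\le0)$ and $X_h$ by $(X_t,\ t\ge h)$. Then $\lambda_{i,h}\le\rho_{i,h}$. The process is $\rho$-mixing if $\rho_{1,h}\to0$.

### 2.2 Markov representation

Stationarity implies $\sum_j\beta_j<1$ ([5, Bougerol-Picard (1992)]). We choose the unit of the returns so that $\omega=1-\sum_j\beta_j$. Let $d=\max(p,q)$, complete the coefficients by zeros, and put $a=(\alpha_1,\dots,\alpha_d)'$. Let $B$ be the matrix defined by $(Bz)_i=\beta_iz_1+z_{i+1}$, with $z_{d+1}=0$. Its spectral radius is less than one. The ARCH($\infty$) form of (2.1) is:
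$$
\sigma_t^2=v(Z_t),\qquad v(z)=1+z_1,\qquad Z_t=\sum_{j\ge0}B^ja\,X_{t-1-j}^2 .
$$
With $e_1,\dots,e_d$ the standard basis, we get:
$$
Z_{t+1}=BZ_t+aX_t^2=A_tZ_t+a\varepsilon_t^2,\qquad A_t=B+\varepsilon_t^2\,ae_1'. \tag{2.3}
$$
Hence $Z_h=\Pi_hZ_0+R_h$, where $\Pi_h=A_{h-1}\cdots A_0$, and $(\Pi_h,R_h)$ is independent of $Z_0$.

Let $\mathcal C$ be the closed convex cone generated by the vectors $B^ja$, $j\ge0$. It contains $Z_t$ and $R_h$, and it is stable under $A_t$. The norm of a vector or matrix is the sum of the absolute values of its entries. For $u\geq 0$ with $E|\varepsilon_0|^{2u}<\infty$, we define:
$$
m(u)=\lim_{h\to\infty}\left(E\|\Pi_h\|^u\right)^{1/h}.
$$
When $d=1$, we have $m(u)=E(\beta_1+\alpha_1\varepsilon_0^2)^u$. In general $m(1)$ is the Perron root of $EA_0$, that is, the positive solution of $\sum_i(\alpha_i+\beta_i)x^{-i}=1$. It is the usual measure of volatility persistence.

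**Lemma 2.1 :** *Under assumptions A.1-A.3:*

*i) $|z|\le Cz_1$ on $\mathcal C$;*

*ii) $E\|\Pi_h\|^u\asymp E(e_1'\Pi_he_1)^u\asymp m(u)^h$, for each $u$ at which $m$ is defined;*

*iii) $m$ is log-convex, $E|\varepsilon_0|^{2\kappa}<\infty$, $m(0)=m(\kappa)=1$, and $0<m<1$ on $]0,\kappa[$.*

**Proof.** See Appendix A. ■

### 2.3 Canonical correlations

The canonical correlations of a gaussian pair decrease geometrically with their order. Those of a GARCH process do not tend to zero.

**Theorem 2.1 :** *Under assumptions A.1-A.3, for all $i,h\ge1$:*
$$
\lambda_{i,h}\ \ge\ E|\varepsilon_0|^{\kappa}\;E(e_1'\Pi_{h-1}a)^{s}\ \ge\ c\,m(s)^h .
$$
*In particular, none of the operators $T_h$ is compact.*

**Proof.** By (2.3), $X_h^2\ge\xi X_0^2$, where $\xi=\varepsilon_h^2\,e_1'A_{h-1}\cdots A_1a$ is independent of $X_0$. Assumption A.3 and lemma 2.1 iii) give $P(X_0^2>u)\asymp u^{-\kappa}$ for $u\geq 1$.

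Put $f_u(x)=\min(x^2,u)^s$ and $N_u^2=Ef_u^2(X_0)$. As $u\to\infty$, we have $N_u^2\asymp\log u$, whereas $N_u^2-N_{u/L}^2$ stays bounded for fixed $L>1$. Since $f_u(X_h)\ge\min(\xi,L)^sf_{u/L}(X_0)$, we get:
$$
\liminf_{u\to\infty}N_u^{-2}E[f_u(X_0)f_u(X_h)]\ge E\min(\xi,L)^s .
$$
The right side tends to $E\xi^s$ as $L\to\infty$.

The unit vectors $f_u/N_u$ tend to zero pointwise, hence weakly. Neither centering them nor subtracting a finite rank operator from $T_h$ changes the lower limit. By (2.2), $\lambda_{i,h}\ge E\xi^s$. The second inequality follows from lemma 2.1 ii). ■

**Remark 2.1 :** The estimation theory of [9] assumes a continuous positive joint density on a compact set, which makes the operator Hilbert-Schmidt. By theorem 2.1, no one to one transformation of GARCH returns has such a density. The functions $f_u$ are the usual near extremals of Hardy's inequality. Test functions concentrated in a tail are also used by [7, Bücher-Staud (2024)] for the Marshall-Olkin distribution.

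When $\kappa>2$, the squared returns have a finite variance, and their rate $m(1)$ competes with $m(s)$. We distinguish:

- the *parabolic regime*, where $\kappa>2$ and $m(1)>m(s)$;
- the *tail regime*, where either $\kappa\le2$, or $\kappa>2$ and $m(1)<m(s)$.

Our main result is that no transformation beats the better of these two rates, even if it involves the whole past and the whole future. Put $\gamma_h=\sqrt{1+h}$ if $\kappa$ is an even integer, and $\gamma_h=1$ otherwise.

**Theorem 2.2 :** *Under assumptions A.1-A.3, the process is $\rho$-mixing, and:*
$$
\lim_{h\to\infty}\lambda_{1,h}^{1/h}=\lim_{h\to\infty}\rho_{1,h}^{1/h}=r<1,\qquad
r=\begin{cases}m(\kappa/2)&\text{if }\kappa\le2,\\ \max\{m(1),m(\kappa/2)\}&\text{if }\kappa>2.\end{cases}
$$
*More precisely:*

*i) in the parabolic regime, $\lambda_{1,h}\asymp\rho_{1,h}\asymp m(1)^h$;*

*ii) in the tail regime, uniformly in $i,h\ge1$:*
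$$
c\,m(s)^h\le\lambda_{i,h}\le\rho_{i,h}\le C\gamma_h\,m(s)^h; \tag{2.4}
$$

*iii) for all parameter values, (2.4) holds for $i\ge\binom{n+d}{d}$.*

**Proof.** See Appendices B and C.1. ■

The exponent $\kappa/2$ appears because the set where $\sigma_t^2$ is of order $u$ has probability of order $u^{-\kappa}$. A function with unit variance can therefore be as large as $u^{\kappa/2}$ on this set.

### 2.4 Canonical variates

The matrix $EA_0$ has a positive first column and ones above the diagonal, so it is primitive. Let $\zeta$ be its positive left eigenvector.

**Theorem 2.3 :** *Suppose that assumptions A.1-A.3 hold.*

*i) In the parabolic regime, $\lambda_{2,h}/\lambda_{1,h}\to0$. The first canonical variates exist for large $h$, and $\psi_{1,h}$ converges in $L^2_0$, up to sign, to the standardized version of $E[\zeta'Z_1\mid X_0]$. For an ARCH(1) process, this limit is the standardized square $X_0^2$.*

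*ii) In the tail regime, if $\kappa$ is not an even integer, every fixed $\varphi\in L_0^2$ satisfies:*
$$
\|T_h\varphi\|+\|T_h^*\varphi\|=o(\lambda_{1,h}).
$$
*The current and lagged variates of any order tend weakly to zero along the lags at which they exist.*

**Proof.** See Appendix C.2. ■

In the second case there is no limiting shape. A fixed transformation of one return, even when paired with the best transformation of the other, captures a vanishing fraction of the maximal correlation.

## 3 Applications

### 3.1 GARCH(1,1) process

When $d=1$, we obtain the rate at every order. Let $i_*$ be the number of integers $l\in[1,s[$ such that $m(l)>m(s)$.

**Proposition 3.1 :** *Under assumptions A.1-A.3, with $d=1$:*

*i) for $1\le i\le i_*$, $\lambda_{i,h}\asymp\rho_{i,h}\asymp m(i)^h$, and $\psi_{i,h}$ converges, up to sign, to the term of index $i$ in the orthonormalization of $E[\sigma_1^{2l}\mid X_0]$, $l=0,\dots,i_*$;*

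*ii) for $i>i_*$, both $\lambda_{i,h}^{1/h}$ and $\rho_{i,h}^{1/h}$ tend to $m(s)$.*

**Proof.** See Appendix C.3. ■

For an ARCH(1) process, the limits in i) are orthonormal polynomials in $X_0^2$. They play the part of the Hermite polynomials of the gaussian case, but there are only finitely many of them.

### 3.2 Gaussian ARCH(1) process

Here $m(1)=\alpha_1$ and $m(s)=E|\varepsilon_0|^\kappa/(E|\varepsilon_0|^{2\kappa})^{1/2}$. The fourth moment of the returns is finite for $\alpha_1<3^{-1/2}$.

| $\alpha_1$ | $\kappa$ | $m(\kappa/2)$ | rate $r$ |
|---|---|---|---|
| $105^{-1/4}\simeq0.312$ | 4 | $3/\sqrt{105}\simeq0.293$ | 0.312 |
| $15^{-1/3}\simeq0.405$ | 3 | $\sqrt{8/(15\pi)}\simeq0.412$ | 0.412 |
| $3^{-1/2}\simeq0.577$ | 2 | $3^{-1/2}\simeq0.577$ | 0.577 |
| $1$ | 1 | $\sqrt{2/\pi}\simeq0.798$ | 0.798 |

Table 3.1: Decay rate of the maximal correlation

**Corollary 3.1 :** *There is a threshold $\alpha_c\in\,]105^{-1/4},15^{-1/3}[$ such that the stationary gaussian ARCH(1) process is in the parabolic regime for $\alpha_1<\alpha_c$, and in the tail regime for $\alpha_1>\alpha_c$.*

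**Proof.** Only $s>1$ needs attention. Let $G(u)=\log E|\varepsilon_0|^{2u}$. Then $G(0)=G(1)=0$ and $G''(u)=\sum_{j\ge0}(u+j+\frac12)^{-2}$. The equation $m(2s)=1$ gives $\log\alpha_1=-G(2s)/(2s)$, which decreases with $s$. Moreover:
$$
\frac{\log m(s)-\log m(1)}{s-1}=\frac{G(s)}{s-1}-\frac{G(2s)}{2s}=\int_0^1\left[G'(1-t+st)-G'(2st)\right]dt .
$$
The derivative in $s$ is $\int_0^1t\,[G''(1-t+st)-2G''(2st)]\,dt$. It is negative, because $G''$ decreases and, by convexity:
$$
2G''(2x)=\tfrac12\sum_{j\ge0}\left[(x+j+\tfrac14)^{-2}+(x+j+\tfrac34)^{-2}\right]>G''(x).
$$
Hence $m(s)-m(1)$ changes sign at most once. By table 3.1, it does so between $s=3/2$ and $s=2$. ■

Numerically, $\alpha_c\simeq0.373$, which corresponds to $\kappa\simeq3.29$. Between $\alpha_c$ and $3^{-1/2}$, the autocorrelations of the squares exist, but they are exponentially smaller than the canonical correlations of every order.

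**Remark 3.1 :** This interval disappears in the reversible diffusion limit. There, the analogue of $\log m$ is quadratic and $\kappa/2$ is its minimizer, so the conditional variance is the most persistent transformation whenever it is square integrable.

### 3.3 Integrated process

If $\sum_i(\alpha_i+\beta_i)=1$, then $m(1)=1$ and $\kappa=1$. Theorem 2.2 gives $\rho_{1,h}\asymp m(1/2)^h$. For the integrated GARCH(1,1) model:
$$
\lambda_{i,h}\asymp\rho_{1,h}\asymp\left(E\sqrt{1-\alpha_1+\alpha_1\varepsilon_0^2}\right)^h,\qquad i,h\ge1 .
$$
The functions $f_u$ of theorem 2.1 are now truncated absolute values. In any integrated model satisfying our assumptions, suitably truncated absolute returns thus achieve, at all lags, a fixed fraction of the maximal correlation between past and future. This agrees with the strong persistence of absolute returns observed by [20, Taylor (1986)].

### 3.4 Central limit theorem

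**Corollary 3.2 :** *Under assumptions A.1-A.3, let $Y_t=f(X_t,\dots,X_{t+l})$ be square integrable. Then:*
$$
N^{-1/2}\sum_{t=1}^N(Y_t-EY_t)\xrightarrow{d}\mathcal N(0,V_f),\qquad V_f=\sum_{h\in\mathbf Z}\operatorname{cov}(Y_0,Y_h)\le C(l+1)\operatorname{var}(Y_0),
$$
*where $C$ depends only on the model.*

**Proof.** For $h>l$, $|\operatorname{cov}(Y_0,Y_h)|\le\rho_{1,h-l}\operatorname{var}(Y_0)$. This gives the bound and settles the case $V_f=0$. A stationary square integrable sequence with positive long run variance, whose $\rho$-mixing coefficients are summable along the powers of two, satisfies the central limit theorem ([15, Ibragimov (1975)]). ■

**Remark 3.2 :** The strong mixing coefficient is at most $\rho_{1,h}$. For an ARCH(1) process with $\alpha_1<1$, the bound of [11] allows any rate above $\sqrt{\alpha_1}$. Log-convexity of $m$ on $[0,1]$ and on $[1,\kappa]$ shows that $r<\sqrt{\alpha_1}$, so theorem 2.2 also improves that bound under our assumptions.

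## 4 Concluding Remarks

The long lag dependence of a GARCH process is governed by two numbers: the usual persistence $m(1)$ and the tail persistence $m(\kappa/2)$. The parabolic interpretation of the first lagged variate is justified at long lags when $\kappa>2$ and the first number is the larger one. In the tail regime, all the canonical correlations share the rate $m(\kappa/2)$.

In two boundary cases, we obtain the rate of $\lambda_{1,h}$ but leave a polynomial gap between the bounds. These are the tail regime with $\kappa$ an even integer, and the tie $m(1)=m(\kappa/2)$ with $\kappa>2$. We have not treated models with some zero coefficients, nor the behaviour of the kernel estimator of [9] for these noncompact operators.

## A Proof of Lemma 2.1

*i)* It is enough to treat the generators of $\mathcal C$. If $p=0$, only finitely many are nonzero, and each of these has a positive first coordinate. If $p\ge1$, put $x_j=e_1'B^ja$. Then $x_0>0$ and $x_{j+1}\ge\beta_1x_j$. For $j\ge d$, we get:
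$$
(B^ja)_i=\sum_{l=0}^{d-i}\beta_{i+l}\,x_{j-1-l}\le Cx_j .
$$
The finitely many remaining generators have $x_j>0$.

*ii)* Put $W_h=e_1'\Pi_he_1$. The positive sequence $EW_h^u$ is supermultiplicative, and $E\|\Pi_h\|^u$ is submultiplicative. For $j\ge2$, we have $A_te_j=e_{j-1}$ and $e_{j-1}'A_t\ge e_j'$. For $h\ge d$, the entry $(\Pi_h)_{ij}$ is therefore at most $e_1'\Pi_{h+i-1}e_j$, which is distributed as $W_{h+i-j}$. By supermultiplicativity:
$$
EW_h^u\le E\|\Pi_h\|^u\le C\,EW_{h+d}^u .
$$
So the two sequences have the same growth rate, which is positive. Fekete's lemma gives $EW_h^u\le m(u)^h\le E\|\Pi_h\|^u$, and ii) follows.

*iii)* Log-convexity follows from Hölder's inequality. Let $0<u<\kappa$. Then $E|Z_0|^u<\infty$, and $E|\varepsilon_0|^{2u}<\infty$ since $\sigma_1^2\ge\alpha_1\varepsilon_0^2$. Iterating (2.3) gives, componentwise:
$$
Z_0\ge\sum_{j\ge0}A_{-1}\cdots A_{-j}\,a\,\varepsilon_{-j-1}^2. \tag{A.1}
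$$
The terms tend to zero a.s. and are dominated by $Z_0$. Hence $EW_j^u\to0$, and $m(u)<1$ by ii). In particular $\Pi_h\to0$ in probability, so (A.1) is an equality.

By Fatou's lemma, $EW_h^\kappa\le1$. Thus $E|\varepsilon_0|^{2\kappa}<\infty$ and $m(\kappa)\le1$. If $m(\kappa)<1$, the series (A.1) has a finite moment of order $\kappa$, which contradicts assumption A.3.

## B The Transition Operator Modulo Polynomials

Let $\mathcal V$ be the linear span of $\mathcal C$ and $k$ its dimension. Then $a,Ba,\dots,B^{k-1}a$ is a basis of $\mathcal V$. Interiors, derivatives and Lebesgue measure are taken in $\mathcal V$.

Let $\mu$ be the law of $Z_0$, and let $S$ be the transition operator of $(Z_t)$ on $L^2(\mu)$:
$$
S^hF(z)=EF(R_h+\Pi_hz).
$$
For $l\le n$, the space $\mathcal P_l$ of polynomials of degree at most $l$ is contained in $L^2(\mu)$ and is stable under $S$. Let $Q_l$ be the orthogonal projector on $\mathcal P_l^\perp$. This appendix proves:
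$$
\|Q_nS^h\|\le C\gamma_h\,m(s)^h. \tag{B.1}
$$
Contraction on regular functions is a classical tool for iterated random maps (see [14, Hennion-Hervé (2001)]). Here we need a seminorm which gives the exact rate, and a way to reach it from $L^2(\mu)$.

### B.1 Smooth functions

For $j\ge0$, let $\mathcal C_j=\{z\in\mathcal C:2^j\le v(z)<2^{j+1}\}$. Assumption A.3 gives $\mu(\mathcal C_j)^{1/2}\le C2^{-js}$. For $F\in L^2(\mu)$ of class $C^{n+1}$ on $\mathcal C$, up to the boundary, we put:
$$
c_j(F)=2^{j(n+1-s)}\sup_{\mathcal C_j}|\nabla^{n+1}F|,\qquad [F]^2=\sum_{j\ge0}c_j(F)^2 .
$$

**Lemma B.1 :** *For $h\ge0$, $\|Q_nS^hF\|\le C\gamma_h\,m(s)^h\,[F]$.*

**Proof.** For $x,y\in\mathcal C$, let $\mathcal R(x,y)$ be the difference between $F(x+y)$ and its Taylor polynomial of degree $n$ at $x$. Let $G\perp\mathcal P_n$. Conditioning on $(\Pi_h,R_h)$ removes the Taylor polynomial, so that:
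$$
|\langle G,S^hF\rangle|\le E\int|G(z)|\,|\mathcal R(R_h,\Pi_hz)|\,\mu(dz). \tag{B.2}
$$
Since $v(x+ty)=v(x)+ty_1$, the set of $t\in[0,1]$ with $x+ty\in\mathcal C_j$ has length at most $\min(1,2^j/y_1)$. The integral form of the remainder and lemma 2.1 i) give:
$$
|\mathcal R(x,y)|\le Cy_1^s\sum_jc_j(F)\min\left\{(y_1/2^j)^{n+1-s},\ (2^j/y_1)^{s-n}\right\}, \tag{B.3}
$$
where the sum runs over the sets $\mathcal C_j$ met by the segment $[x,x+y]$.

*i) Non integer $s$.* Put $\delta=\min(s-n,n+1-s)>0$ and:
$$
\Omega(t)=t^s\sum_jc_j(F)\,2^{-\delta|j-\log_2t|}.
$$
Then $|\mathcal R(x,y)|\le C\Omega(y_1)$. The function $\Omega$ is nondecreasing, since $\delta\le s$, and $\Omega(2t)\le C\Omega(t)$. For $z\in\mathcal C_l$, we deduce $|\mathcal R(R_h,\Pi_hz)|\le C\Omega(2^l\|\Pi_h\|)$.

With $g_l=\|G1_{\mathcal C_l}\|$, we also have $\int_{\mathcal C_l}|G|\,d\mu\le C2^{-ls}g_l$. The factors $2^{ls}$ cancel, and (B.2) becomes:
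$$
|\langle G,S^hF\rangle|\le C\sum_{j,l}b_h(j-l)\,c_j(F)\,g_l,\qquad b_h(j)=E\left[\|\Pi_h\|^s\,2^{-\delta|j-\log_2\|\Pi_h\||}\right]. \tag{B.4}
$$
By lemma 2.1 ii), $\sum_{j\in\mathbf Z}b_h(j)\le Cm(s)^h$. Young's inequality bounds (B.4) by $Cm(s)^h[F]\,\|G\|$.

*ii) Integer $s=n+1$.* Take $\delta=1$ in the definition of $\Omega$. If $y_1\ge v(x)$, only indices with $2^j\le2y_1$ occur in (B.3), and again $|\mathcal R|\le C\Omega(y_1)$. If $y_1<v(x)$, we use $|\nabla^{n+1}F|\le[F]$. In both cases:
$$
|\mathcal R(x,y)|\le C\Omega(y_1)+C[F]\min(y_1,v(x))^s .
$$
The first term is treated as before. By assumption A.3 and the Cauchy-Schwarz inequality, the second contributes to (B.2) at most $C[F]\,\|G\|$ times:
$$
E\left[\|\Pi_h\|^s\left(1+\log_+\frac{v(R_h)}{\|\Pi_h\|}\right)^{1/2}\right]\le(1+\log L)^{1/2}E\|\Pi_h\|^s+CL^{-s}Ev(R_h)^s .
$$
This holds for any $L\ge1$, because $(\log_+t)^{1/2}\le Ct^s$. We have $Ev(R_h)^s\le E\sigma_0^{2s}<\infty$. Choosing $L^{-s}=m(s)^h$ ends the proof. ■

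### B.2 Approximate smoothing

**Lemma B.2 :** *For every $\eta>0$, we can write $S^k=K+J$, with bounded operators on $L^2(\mu)$ such that $\|J\|\le\eta$ and $[KF]\le C_\eta\|F\|$ for all $F\in L^2(\mu)$.*

**Proof.**

*i) Rescaling.* Start the chain at $z\in\mathcal C$ and put $\theta=z/v(z)$. This point lies in the compact set $\Theta=\{\theta\in\mathcal C:\theta_1\le1\}$, and $1/v(z)=1-\theta_1$. Put $U_t=X_t^2/v(z)$ and $L_Mu=\sum_{j<M}B^{M-1-j}a\,u_j$. Then:
$$
Z_M/v(z)=B^M\theta+L_MU,\qquad U_t=\varepsilon_t^2\,\tau_t,\qquad \tau_t=1-\theta_1+e_1'(B^t\theta+L_tU).
$$
The last two equations define $U$ for every $\theta\in\Theta$, with $\tau_0=1$ and $\tau_t\ge\alpha_1U_{t-1}$. If $g$ is the density of $\varepsilon_0^2$, the density of $(U_0,\dots,U_{M-1})$ is:
$$
f_M(\theta,u)=\prod_{t<M}\tau_t^{-1}g(u_t/\tau_t).
$$
It is continuous and positive on $\Theta\times\,]0,\infty[^M$.

*ii) A lower bound on $\mu$.* We show that, for each compact $D\subset\operatorname{int}\mathcal C$:
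$$
\mu(tE)\ge c_D\,t^{-\kappa}\operatorname{Leb}(E),\qquad t\ge1,\quad E\subset D\ \text{ Borel}. \tag{B.5}
$$
By assumption A.3, there is $b>1$ such that $\mu(t\le v\le bt)\ge ct^{-\kappa}$ for all $t\ge1$. Let $D'=[1/b,1]\cdot D$, and let $D''$ be a compact neighbourhood of $D'$ in $\operatorname{int}\mathcal C$.

For $M\ge k$, the map $L_M$ is onto $\mathcal V$, and $O_M=L_M(]0,\infty[^M)$ is the interior of the cone generated by $a,\dots,B^{M-1}a$. The sets $O_M$ increase. Their union is open, convex and dense in $\mathcal C$, so it equals $\operatorname{int}\mathcal C$. Since $B^M\to0$, we can fix $M$ such that:
$$
D'-B^M\Theta\subset D''\subset O_M .
$$

Each point of $D''$ is the image of the centre of a closed ball in $]0,\infty[^M$. On this ball, $f_M$ is bounded below uniformly in $\theta$. Hence the density of $L_MU$ is bounded below near that point, and by compactness on all of $D''$. For $t\le v(z)\le bt$, we have $(t/v(z))E\subset D'$, and therefore:
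$$
P(Z_M\in tE\mid Z_0=z)\ge c\,b^{-k}\operatorname{Leb}(E).
$$
Integration with respect to the invariant law $\mu$ gives (B.5).

*iii) A smooth minorant.* Take $M=k$, so that $L_k$ is a bijection onto $\mathcal V$. Let $f(\theta,y)$ be the density of $B^k\theta+L_kU$. By Dini's theorem, there is a continuous $\chi$ with compact support in $]0,\infty[^k$, such that $0\le\chi\le1$ and $E\chi(U)\ge1-\eta^2/2$ for all $\theta\in\Theta$. The function:
$$
f^0(\theta,y)=f(\theta,y)\,\chi\left(L_k^{-1}(y-B^k\theta)\right)
$$
is continuous. It vanishes unless $y$ lies in the compact set $D=B^k\Theta+L_k(\operatorname{supp}\chi)\subset\operatorname{int}\mathcal C$.

Extend $f^0$ to a nonnegative continuous function with compact support on $\mathcal V^2$. Mollifying $(f^0-\epsilon)_+$ at a small enough scale gives a smooth $\tilde f$ with $(f^0-2\epsilon)_+\le\tilde f\le f^0$. For small $\epsilon$, we have $\int\tilde f(\theta,y)\,dy\ge1-\eta^2$ on $\Theta$. We define:
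$$
KF(z)=\int F(x)\,v(z)^{-k}\,\tilde f\left(\frac z{v(z)},\frac x{v(z)}\right)dx,\qquad J=S^k-K .
$$
Both kernels are nonnegative and dominated by that of $S^k$, and the kernel of $J$ has mass at most $\eta^2$. By the Cauchy-Schwarz inequality, $(JF)^2\le\eta^2S^k(F^2)$. Hence $\|J\|\le\eta$.

*iv) The derivatives.* For $z\in\mathcal C$, the derivatives of order $n+1$ in $z$ of the kernel of $K$ are bounded by $Cv(z)^{-k-n-1}1_D(x/v(z))$. Indeed, each differentiation brings a factor $1/v(z)$, and the other factors are smooth functions on the compact set $\Theta\times D$.

Put $D_2=[1,2]\cdot D$. By (B.5), $F$ is Lebesgue integrable on each set $2^jD_2$, so we may differentiate under the integral. For $z\in\mathcal C_j$:
$$
|\nabla^{n+1}KF(z)|\le C2^{-j(n+1)}\int_{D_2}|F(2^jy)|\,dy\le C2^{-j(n+1-s)}\left(\int_{2^jD_2}F^2d\mu\right)^{1/2},
$$
where the last step uses the Cauchy-Schwarz inequality and (B.5). The compact set $D_2$ does not contain the origin, so the sets $2^jD_2$ have bounded overlap. Summing $c_j(KF)^2$ over $j$ gives $[KF]\le C_\eta\|F\|$. ■

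### B.3 Proof of (B.1)

Take $\eta=m(s)^k/2$, and let $N$ be the integer part of $h/k$. Repeated use of $S^k=K+J$ gives:
$$
S^h=\sum_{l=0}^{N-1}S^{h-k(l+1)}KJ^l+S^{h-kN}J^N. \tag{B.6}
$$
Apply $Q_n$ on the left. By lemmas B.1 and B.2, the term of index $l$ has norm at most $C2^{-l}\gamma_hm(s)^h$. The last term has norm at most $C2^{-N}m(s)^h$. This proves (B.1).

## C Long Lag Properties

### C.1 Proof of Theorem 2.2

*i) Reduction to the Markov chain*

A zero-mean square integrable function of $(X_t,\ t\ge h)$ is a function of $Z_h$ and $(\varepsilon_t,\ t\ge h)$. Its expectation given the innovations up to date $h-1$ is $F(Z_h)$, for some zero-mean $F$. Its expectation given $(X_t,\ t\le0)$ is then $S^{h-1}F(Z_1)$. The projector $Q_0-Q_l$ has rank $\dim\mathcal P_l-1$, so that, for $0\le l\le n$:
$$
\lambda_{i,h}\le\rho_{i,h}\le\|Q_lS^{h-1}\|,\qquad i\ge\dim\mathcal P_l. \tag{C.1}
$$
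For later use, the same argument gives:
$$
T_h=HQ_0S^{h-1}\Gamma,\qquad \Gamma\varphi(z)=E\varphi\left(\sqrt{v(z)}\,\varepsilon_0\right),\qquad HF(X_0)=E[F(Z_1)\mid X_0], \tag{C.2}
$$
where $\Gamma$ and $H$ are contractions.

Since $\dim\mathcal P_n\le\binom{n+d}{d}$, part iii) of the theorem follows from (C.1), (B.1) and theorem 2.1.

*ii) Removing the polynomials*

For $1\le l\le n$, put $\Delta=Q_{l-1}-Q_l$. The stability of $\mathcal P_{l-1}$ gives $\Delta S=\Delta S(\Delta+Q_l)$. By induction:
$$
\Delta S^h=(\Delta S\Delta)^h\Delta+\sum_{j<h}(\Delta S\Delta)^{h-1-j}\,\Delta S\,Q_lS^j. \tag{C.3}
$$
The operator $\Delta S\Delta$ represents the action of $S$ on $\mathcal P_l/\mathcal P_{l-1}$. By (B.5), distinct polynomials on $\mathcal V$ are distinct in $L^2(\mu)$, so this quotient is the finite dimensional space of homogeneous polynomials of degree $l$. On it, $S^h$ acts by $F\mapsto EF(\Pi_h\,\cdot)$, with norm at most $CE\|\Pi_h\|^l\le Cm(l)^h$. Therefore:
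$$
\|Q_{l-1}S^h\|\le Cm(l)^h+C\sum_{j=0}^hm(l)^{h-j}\,\|Q_lS^j\|. \tag{C.4}
$$

We start from (B.1) and apply (C.4) for $l=n,\dots,1$. There is nothing to do if $\kappa\le2$, since then $n=0$. Log-convexity of $m$ gives the following bounds.

- In all cases, $m(l)\le r$ for $1\le l\le n$, so $\|Q_0S^h\|\le C(1+h)^{n+1}r^h$.
- In the tail regime, $m(l)<m(s)$ for $1\le l\le n$, so $\|Q_0S^h\|\le C\gamma_hm(s)^h$.
- In the parabolic regime, $m(l)<m(1)$ for $2\le l\le n$. Hence $\|Q_1S^h\|\le Cr_1^h$ for some $r_1<m(1)$, and then $\|Q_0S^h\|\le Cm(1)^h$.

With (C.1) for $l=0$, these are the required upper bounds.

*iii) Lower bounds*

Theorem 2.1 gives $\lambda_{i,h}\ge cm(s)^h$. If $\kappa>2$, equation (2.3) also gives:
$$
\operatorname{cov}(X_h^2,X_0^2)=e_1'(EA_0)^{h-1}\left[B\operatorname{cov}(Z_0,X_0^2)+a\operatorname{var}(X_0^2)\right].
$$
Since (A.1) is an equality, $Z_0$ and $X_0^2$ are nondecreasing functions of the independent variables $\varepsilon_t^2$. By Harris' inequality, $\operatorname{cov}(Z_0,X_0^2)$ has nonnegative components. Lemma 2.1 ii) then yields $\lambda_{1,h}\ge cm(1)^h$, which completes the proof.

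### C.2 Proof of Theorem 2.3

*i) Parabolic regime*

The space $\mathcal P_*$ spanned by $1$ and $\zeta'z$ is stable under $S$. Let $Q_*$ be the projector on $\mathcal P_*^\perp$. The action of $S$ on $\mathcal P_1/\mathcal P_*$ is a quotient of the action of $(EA_0)'$ on $\mathbf R^d/\mathbf R\zeta$. By primitivity, its spectral radius is less than $m(1)$.

Identity (C.3), applied to $\mathcal P_*\subset\mathcal P_1$, then gives $\|Q_*S^h\|=o(m(1)^h)$. By (C.2), $T_h$ is within $o(m(1)^h)$ of an operator whose range lies in the line spanned by the centered version of $E[\zeta'Z_1\mid X_0]$. This variable is not constant, since it is at least $\zeta'a\,X_0^2$.

As $\lambda_{1,h}\asymp m(1)^h$, we get $\lambda_{2,h}=o(\lambda_{1,h})$. The first variates thus exist for large $h$, and the distance from the unit vector $\psi_{1,h}=T_h\varphi_{1,h}/\lambda_{1,h}$ to that line tends to zero.

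*ii) Tail regime: spreading of the weights*

We first prove that the weights in (B.4) satisfy:
$$
\sup_jb_h(j)=o(m(s)^h). \tag{C.5}
$$
The vector $z^0=a+Ba\in\mathcal C$ has positive coordinates. Hence $\|\Pi_h\|\asymp e_1'\Pi_hz^0$, with nonrandom constants. Writing $e^{-\delta|x|}$ as the Fourier transform of a Cauchy density, we get:
$$
m(s)^{-h}\sup_jb_h(j)\le C\int\frac{|\phi_{h,\tau}(z^0)|}{\delta^2+\tau^2}\,d\tau,\qquad \phi_{h,\tau}(z)=m(s)^{-h}E(e_1'\Pi_hz)^{s+\mathrm i\tau}.
$$
The numerator is bounded by lemma 2.1 ii). It suffices to show that it tends to zero for each fixed $\tau\ne0$.

Let $w=\liminf_h\phi_{h,0}$. This function is homogeneous of degree $s$, and $w(z)\asymp z_1^s$ on $\mathcal C$ by lemma 2.1. Fatou's lemma gives $Ew(\Pi_kz)\le m(s)^kw(z)$.

Let $\theta\in\Theta$ with $\theta_1=1$. Then $\Pi_k\theta$ has the density $f(\theta,\cdot)$ of lemma B.2. This density is bounded below, uniformly in $\theta$, on a ball $\mathcal B_\theta$ of fixed radius centered at $B^k\theta+L_k(1,\dots,1)$.

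Let $\phi$ be homogeneous of degree $s+\mathrm i\tau$, with $|\phi|\le w$. We integrate it over $\mathcal B_\theta$ along the rays from the origin. On any interval $I\subset\,]0,\infty[$ of finite positive length:
$$
\left|\int_It^{s+k-1+\mathrm i\tau}dt\right|<\int_It^{s+k-1}dt .
$$
The difference between the two sides, integrated over the rays, is positive and continuous in $\theta$. As $w\asymp z_1^s$, compactness gives $|\int_{\mathcal B_\theta}\phi|\le\int_{\mathcal B_\theta}w-c$. Splitting off from $f(\theta,\cdot)$ a fixed multiple of the indicator of $\mathcal B_\theta$, we obtain:
$$
|E\phi(\Pi_k\theta)|\le Ew(\Pi_k\theta)-c'\le(1-c'')\,m(s)^k\,w(\theta),
$$
with positive constants that depend on $\tau$ but not on $\theta$ or $\phi$.

Now $\phi_{h+k,\tau}(z)=m(s)^{-k}E\phi_{h,\tau}(\Pi_kz)$. Hence $\sup|\phi_{h,\tau}|/w$ is multiplied by at most $1-c''$ every $k$ steps. This proves (C.5).

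*iii) Tail regime: conclusion*

Call a sequence of operators *negligible* if, after division by $m(s)^h$, both it and its adjoint tend strongly to zero.

The sequences $m(s)^{-h}b_h$ are bounded in $\ell^1$. By (C.5), they tend to zero in $\ell^2$. Their convolution with a fixed element of $\ell^2$ therefore tends to zero in $\ell^2$, as one sees by approximation with finitely supported sequences. We use this in (B.4), once with the function $KF$ fixed and once with $G$ fixed. It follows that $Q_nS^hK$ is negligible. Dominated convergence in (B.6) shows that $Q_nS^h$ is negligible.

Suppose that $Q_lS^h$ is negligible, with $1\le l\le n$. Since $\Delta$ has finite rank, $\|\Delta SQ_lS^j\|=o(m(s)^j)$. As $m(l)<m(s)$, identity (C.3) gives $\|\Delta S^h\|=o(m(s)^h)$. So $Q_{l-1}S^h$ is negligible. By induction and (C.2), $T_h$ is negligible.

Finally, $\lambda_{i,h}\ge cm(s)^h$. This gives the first assertion and, for each fixed $\varphi$:
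$$
|\langle\varphi_{i,h},\varphi\rangle|\le\frac{\|T_h\varphi\|}{\lambda_{i,h}}\to0,\qquad |\langle\psi_{i,h},\varphi\rangle|\le\frac{\|T_h^*\varphi\|}{\lambda_{i,h}}\to0 .
$$

### C.3 Proof of Proposition 3.1

By log-convexity, $m(1)>\dots>m(i_*)>m(s)$, and $m(l)\le m(s)$ for $i_*<l\le n$. From (B.1) and (C.4), we get:
$$
\|Q_{i_*}S^h\|\le C(1+h)^{n+1}m(s)^h,\qquad \|Q_{i-1}S^h\|\le Cm(i)^h,\quad 1\le i\le i_* .
$$
Here $\dim\mathcal P_l=l+1$. Thus (C.1) gives all the upper bounds, and theorem 2.1 completes part ii).

Let $1\le i\le i_*$, and let $\mathcal P_i^0$ be the zero-mean part of $\mathcal P_i$. We examine the three factors in (C.2).

- The operator $\Gamma$ maps the zero-mean polynomials in $x^2$ of degree at most $i$ bijectively onto $\mathcal P_i^0$.
- On $\mathcal P_i^0$, the operator $S$ has the distinct eigenvalues $m(1),\dots,m(i)$, so that $\|S^hF\|\ge cm(i)^h\|F\|$.
- The operator $H$ is injective on $\mathcal P_i$. Indeed, a nonzero polynomial has a constant strict sign near $+\infty$, we have $Z_1\ge\alpha_1X_0^2$, and $X_0$ is unbounded.

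By (2.2), it follows that $\lambda_{i,h}\ge cm(i)^h$. In particular $\lambda_{i,h}>\lambda_{i+1,h}$ for large $h$, so the variates exist.

The distance from $\psi_{i,h}=T_h\varphi_{i,h}/\lambda_{i,h}$ to $H\mathcal P_i^0$ is at most $\|Q_iS^{h-1}\|/\lambda_{i,h}$, which tends to zero. The spaces $H\mathcal P_i^0$ are nested and have dimension $i$, and the $\psi_{i,h}$ are orthonormal. The stated convergence follows by induction on $i$.
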